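# Tight complexity bounds for projection algorithms with path-based dynamic stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the optimal value of a convex problem is unknown, Polyak's stepsize is often combined with the path-based target level of Brännlund, Goffin and Kiwiel. This rule is known to converge in value. We determine its worst-case complexity by matching upper and lower bounds. Depending on how the step is scaled, and on whether the method returns to its best point, the number of iterations needed for accuracy $\varepsilon$ is cubic, quasi-polynomial, exponential, or the exponential of a quasi-polynomial in $1/\varepsilon$. The version used in incremental projection algorithms is exponential already in the plane. We also prove that a broad class of Polyak-type rules cannot be polynomial, decide for which scaling the iterates converge, and give a small modification with nearly optimal complexity.

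**Keywords:** Composite minimization, Polyak stepsize, target level, worst-case complexity.

**2020 MSC:** 90C25, 90C60, 65K05.

## 1. Introduction

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space $H$, and let $f_1,\dots,f_M$ be convex functions on $H$. We study stepsize rules for the problem

$$\min\Big\{f(x)=\sum_{j=1}^M f_j(x):\ x\in C=\bigcap_{i=1}^N C_i\Big\}.\tag{1.1}$$

Its solution set $S$ is assumed nonempty, and $f^*$ denotes the optimal value. Extending an algorithm of Yang and Xu [17], Shi et al. [14] proposed the iteration

$$x_{n,0}=x_n,\qquad x_{n,j}=x_n-\alpha_n\sum_{k\le j}\omega_{k,j}\nabla f_k(x_{n,k-1}),\qquad x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}x_{n,M}.\tag{1.2}$$

Here $0\le\omega_{k,j}\le1$, $\omega_{k,M}=1$, and the weights $\beta_i>0$ sum to one. For $M=N=1$ this is the projected (sub)gradient method.

With Polyak's stepsize [12], that method reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, which is the best dimension-free order [10]. The stepsize requires $f^*$. Brännlund [1] replaced $f^*$ by a target that is raised whenever the iterates travel a long path without enough descent. Goffin and Kiwiel [2] proved that the best value then tends to $f^*$. Nedić and Bertsekas [9] adapted the rule to incremental methods, and Wu, Shi and Chen [16] applied it to (1.2) as an alternative to $\alpha_n=O(1/n)$. For $M=N=1$ it reads as follows.

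**Algorithm 1.1.** Fix $\delta_0>0$, $R>0$, $\lambda\in(0,2)$ and $x_0\in C$. Put $n=0$, $F=f(x_0)$, $\delta=\delta_0$, $\sigma=0$.

*Step 1.* Let $r_n=\min_{k\le n}f(x_k)$. The first iterate with this value is the *record point*. Put $y_n=x_n$.

*Step 2 (descent).* If $f(x_n)\le F-\delta/2$, put $F=r_n$, $\sigma=0$ and go to Step 4.

*Step 3 (oscillation).* If $\sigma>R$, put $F=r_n$, $\sigma=0$ and halve $\delta$. In the version *with return*, also replace $y_n$ by the record point.

*Step 4.* With $\ell_n=F-\delta$ and $g_n\in\partial f(y_n)$, put

$$\alpha_n=\lambda\frac{f(y_n)-\ell_n}{\gamma_n^2},\qquad x_{n+1}=P_C(y_n-\alpha_ng_n).$$

*Step 5.* Add $\rho_n=\gamma_n\alpha_n$ to $\sigma$, replace $n$ by $n+1$ and go to Step 1.

Let $f$ be $G$-Lipschitz. The *fixed scaling* is $\gamma_n=\Gamma$ for a constant $\Gamma\ge G$. The *normalized scaling* is $\gamma_n=\|g_n\|$; in this case we put $\Gamma=G$ and stop if $g_n=0$. The method of [2] is normalized, with return. Those of [9, 16] have fixed scaling and no return.

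Let $T(\varepsilon)$ be the first $n$ with $f(x_n)\le f^*+\varepsilon$. Let $W(\varepsilon)$ be its supremum over all $H$, $C$, $G$-Lipschitz convex $f$, choices of subgradients, and $x_0\in C$ with $\operatorname{dist}(x_0,S)\le D$. Put $\Lambda=\log_2(1/\varepsilon)$. Our main result (Theorems 3.1 and 3.9) is that, for every fixed choice of $G,\Gamma,D,R,\delta_0,\lambda$, the following holds as $\varepsilon\to0$.

| | with return | without return |
|---|---|---|
| fixed scaling | $W=\Theta(\varepsilon^{-3})$ | $\log_2W=\Theta(1/\varepsilon)$ |
| normalized scaling | $\log_2W=2\Lambda^2+O(\Lambda)$ | $\log_2\log_2W=\Lambda^2+O(\Lambda)$ |

Thus the Goffin–Kiwiel method is not polynomial in $1/\varepsilon$. The rule of [9, 16] has worst-case error of order $1/\log n$, which $\alpha_n=1/(n+1)$ also guarantees. Theorem 3.6 extends the failure of polynomiality to a much larger class of rules. Theorems 3.5 and 3.10 concern convergence of the iterates.

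The convergence theorems for this rule in [2, 9, 16] contain no rate, and the recent paper [8] still lists it among heuristics without an anytime rate. Efficiency estimates exist for other level controls [5, 7]. Optimal or nearly optimal rates without $f^*$ are attained by restart and bundle schemes [3, 4, 13, 15]. The comparison point used in Lemma 2.4(i) is a standard device, and the same exponent 3 occurs for proximal bundle methods [6]. A cubic upper bound for bounded $C$ may therefore be known, and we claim no priority for it. We know of no earlier lower bound for Algorithm 1.1 beyond the general one in [10].

## 2. Preliminaries

Unless stated otherwise, $\varepsilon$ is small and constants depend only on $G,\Gamma,D,R,\delta_0,\lambda$. We write $T=T(\varepsilon)$, $x^*=P_Sx_0$, $\kappa=(2-\lambda)/\lambda$ and $\kappa_1=\min\{1,\kappa\}$.

**Lemma 2.1** ([11]). *If $\|z_n-z\|$ converges for every $z\in S$, and all weak cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.*

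**Lemma 2.2.** *For every $z\in C$,*

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-2\alpha_n(\ell_n-f(z))-\kappa\rho_n^2.\tag{2.1}$$

*Proof.* Nonexpansiveness of $P_C$ and the subgradient inequality give

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-2\alpha_n(f(y_n)-f(z))+\gamma_n^2\alpha_n^2.\tag{2.2}$$

Now use $\alpha_n(f(y_n)-\ell_n)=\rho_n^2/\lambda$. ∎

If $\|\nabla f_j\|\le L$ on $H$ for all $j$, then (2.2) also holds for the iteration (1.2), with $y_n=x_n$ and $\gamma_n^2=5M^2L^2$ [16, Lemma 2.3].

The executions of Steps 2 and 3 divide the iterations into *groups*. Group $l$ has constant data $F_l,\delta_l$ and ends by descent or by oscillation. It is *low* if $0\le F_l-f^*<2\delta_l$ and *high* if $F_l-f^*\ge2\delta_l$. The *time* of a set of steps is the sum of their $\alpha_n$. We call $y_n$ the parent of $x_{n+1}$, and count each point among its own descendants.

**Lemma 2.3.**

1. *In group $l$ we have $f(y_n)>F_l-\delta_l/2$. Hence $\alpha_n>\lambda\delta_l/(2\Gamma^2)$ and $\rho_n>\lambda\delta_l/(2\Gamma)$.*
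2. *In a group, the $\rho_n$ of all steps except the last sum to at most $R$. A group ending by oscillation has time greater than $R/\Gamma$.*
3. *At most four low groups have the same value of $\delta$.*
4. *Step 2 is executed only at a new record point. Each $y_n$ descends from the current record point, and each record point descends from the previous one.*

*Proof.* Items 1 and 2 follow from the tests in Steps 2 and 3 and from $\gamma_n\le\Gamma$. Between consecutive groups with the same $\delta$, the value $F$ drops by at least $\delta/2$, which gives item 3. All points preceding an execution of Step 2 have value greater than $F-\delta/2$, so the new point is a record. The rest follows by induction, because $y_n$ is either $x_n$ or the record point. ∎

The next lemma reduces the upper bounds to a bound on distances.

**Lemma 2.4.** *Suppose that $A\ge D$ and $\|x_n-x^*\|\le A$ for $n<T$. Then*

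*(i) with return, $T=O(A^4/\varepsilon^3)$;*

*(ii) without return, $\log_2T=O(A^2/\varepsilon)$.*

*Proof.* Consider only steps $n<T$, so that $F_l>f^*+\varepsilon$. Call a group *coarse* if $\delta_l>\varepsilon/2$ and *fine* otherwise. By Lemma 2.3, a coarse group has at most $1+4\Gamma R/(\lambda\varepsilon)$ steps. Since $f(x_0)-f^*\le GD$, at most $4GD/\varepsilon$ coarse groups end by descent. Only $O(\Lambda)$ end by oscillation. Hence there are $O(\varepsilon^{-2})$ coarse steps. The fine groups come afterwards, and the first has $\delta_l>\varepsilon/4$.

(i) A fine group starts at a record point $y\in C$ with $\Delta_l:=f(y)-f^*>\varepsilon\ge2\delta_l$. The point $z=y+(2\delta_l/\Delta_l)(x^*-y)$ lies in $C$ and satisfies $f(z)\le F_l-2\delta_l$. Summing (2.1) over the group gives

$$\sum\alpha_n\le 2\delta_lA^2/\Delta_l^2 .$$

So the group has at most $4\Gamma^2A^2/(\lambda\Delta_l^2)$ steps. If it ends by oscillation, then $\delta_l>R\varepsilon^2/(2\Gamma A^2)$. Therefore all groups satisfy

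$$\delta_l\ge\underline\delta:=\min\{\varepsilon/4,\ R\varepsilon^2/(4\Gamma A^2)\}.$$

For $i\ge0$, the number of fine groups with $2^i\varepsilon<\Delta_l\le2^{i+1}\varepsilon$ is at most

$$1+2^{i+1}\varepsilon/\underline\delta+\log_2(\varepsilon/\underline\delta)\le2^{i+2}\varepsilon/\underline\delta .$$

Summing over $i$ bounds the number of fine steps by $32\Gamma^2A^2/(\lambda\varepsilon\underline\delta)=O(A^4/\varepsilon^3)$.

(ii) Fine steps have $\ell_n-f^*>\varepsilon/2$. By (2.1) with $z=x^*$, their total time is at most $A^2/\varepsilon$. Thus at most $\Gamma A^2/(R\varepsilon)$ fine groups end by oscillation. If $\delta_{\min}$ is the smallest value of $\delta$ used, Lemma 2.3 gives

$$T\le O(\varepsilon^{-2})+\frac{2\Gamma^2A^2}{\lambda\varepsilon\,\delta_{\min}}.\tag{2.3}$$

Finally, $\delta_{\min}\ge(\varepsilon/4)2^{-\Gamma A^2/(R\varepsilon)}$. ∎

All our lower bounds end with the same configuration. Let $f^*=0$ and $0<s\le G/2$. Put $w=0$ for the fixed scaling and $w=\sqrt{G^2-s^2}$ for the normalized scaling. We say that the method *enters a valley of slope $s$ at $x_m$* if the following conditions hold.

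- We have $f(x_k)>\varepsilon$ for $k\le m$. Either there is no return or $x_m$ is a record point.
- For some orthonormal $e,e'$, the set $C$ contains the strip of points $x_m-ue+ve'$ with $u\ge0$, $v\in\mathbb R$ and $p:=f(x_m)-su>\varepsilon$.
- At each iterate $x_n$, $n\ge m$, in this strip, the value is $p+b$ with $b:=w|v|$. The subgradient used is $se+w\operatorname{sgn}(v)e'$, where $\operatorname{sgn}0=1$.

For $w=0$ we omit $e'$ and $v$. In the valley $\gamma_n=\Gamma$, and a step of size $\alpha$ gives, before projection,

$$p^+=p-s^2\alpha,\qquad b^+=|b-w^2\alpha|.\tag{2.4}$$

Let $x_{T'}$ be the first point produced by a step with $p^+\le\varepsilon$. Then $x_m,\dots,x_{T'-1}$ lie in the strip, and $T\ge T'$. In proving lower bounds we may assume $T'<\infty$.

**Lemma 2.5.** *If every step in a valley satisfies $G^2\alpha\le K+\lambda b$ for some $K>0$, then*

$$b\le\bar b:=\frac{2K}{2-\lambda},\qquad \alpha\le\bar\alpha:=\frac{K+\lambda\bar b}{G^2}.$$

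*Proof.* Initially $b=0$. By (2.4), $b^+\le\max\{b,K+(\lambda-1)b\}$, which is at most $\bar b$ whenever $0\le b\le\bar b$. ∎

**Lemma 2.6.** *Fix $K_0,c_0>0$. Suppose Algorithm 1.1 enters a valley of slope $s\le K_0\varepsilon$ at $x_m$, with $f(x_m)\le K_0\varepsilon$ and $r:=r_m\in[2\varepsilon,3\varepsilon]$.*

*(a) If $x_m$ is a record point and begins a group, then $T'\ge c\varepsilon/s^4$. This remains true if Step 2 also doubles $\delta$.*

*(b) If there is no return and $f(x_m)\ge r+c_0\varepsilon$, then $\log_2T'\ge c\varepsilon/s^2$.*

*Here $c>0$ and the required smallness of $\varepsilon$ may also depend on $K_0,c_0$.*

*Proof.* In (a), $F$ stays in $(\varepsilon,3\varepsilon]$, so the $\delta_l$ of the groups ending by descent before $T'$ sum to at most $4\varepsilon$. Hence $\delta\le\delta_0$ even with doubling. In both cases, therefore,

$$\Gamma^2\alpha=\lambda(p+b-F+\delta)\le2(1+\delta_0)+\lambda b.$$

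By Lemmas 2.3 and 2.5, each group spends time at most $t_0=R/\Gamma+\bar\alpha$ in the valley.

Put $V=w^2$ if $w>0$ and $V=\Gamma^2$ otherwise, so that $V\ge3G^2/4$. Always $b^+\le b+V\alpha$. We claim that

$$p\le F\quad\Longrightarrow\quad b^+\le b-\kappa_1V\alpha+2\delta.\tag{2.5}$$

Indeed, $p\le F$ gives $b\ge\Gamma^2\alpha/\lambda-\delta$. If $w=0$, then $b=b^+=0$ and (2.5) follows. If $w>0$, then either $b^+=b-V\alpha$, or $b^+=b+V\alpha-2b\le b-\kappa V\alpha+2\delta$.

(a) The coordinate $p$ decreases from parent to child. By Lemma 2.3, every step in the valley thus starts with $p\le r_n\le F$.

Put $\delta^*=K_1s^2$ for a large constant $K_1$, and call a group *wide* if $\delta_l>\delta^*$. At most $4\varepsilon/\delta^*$ wide groups end by descent. Each wide group ending by oscillation lowers $\max\{0,\log_2(2\delta/\delta^*)\}$ by one. A doubling raises this quantity by at most one, and only if $\delta>\delta^*/4$. This happens at most $16\varepsilon/\delta^*$ times. The total time $t_w$ of the wide groups therefore satisfies

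$$t_w\le t_0\Big(\frac{20\varepsilon}{K_1s^2}+\log_2\frac{2\delta_0}{K_1s^2}+1\Big)\le\frac{\kappa_1\varepsilon}{4s^2}.$$

The last inequality holds for large $K_1$ and small $\varepsilon$, since $\varepsilon/s^2\ge1/(K_0s)$ and $s\to0$.

The chain of parents from $x_{T'}$ back to $x_m$ has time $t\ge\varepsilon/s^2$. Along it, use $b^+\le b+V\alpha$ for wide steps and (2.5) for the others. We obtain

$$0\le2Vt_w-\kappa_1Vt+2\delta^*T'.$$

Hence $T'\ge\kappa_1V\varepsilon/(4K_1s^4)$.

(b) Let $n_1$ be the first index with $p\le r$. Reaching it takes time at least $c_0\varepsilon/s^2$. No new record occurs on the way, so all changes of group between $m$ and $n_1$ are oscillations. Consequently, from $n_1$ on,

$$\delta\le\hat\delta:=2\delta_0\,2^{-c_0\varepsilon/(s^2t_0)}.$$

From $n_1$ on we also have $p\le r_n\le F$, and the time needed to reach $T'$ is at least $\varepsilon/s^2-\bar\alpha$. Summing (2.5) gives

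$$2\hat\delta\,T'\ge\kappa_1V(\varepsilon/s^2-\bar\alpha)-\bar b\ge2,$$

because $\varepsilon/s^2\ge1/(K_0^2\varepsilon)\to\infty$. Thus $T'\ge1/\hat\delta$. ∎

## 3. Complexity analysis for three types of dynamic stepsize

### 3.1. Dynamic stepsize with fixed scaling

**Theorem 3.1.** *For Algorithm 1.1 with fixed scaling,*

*(i) with return, $W(\varepsilon)=\Theta(\varepsilon^{-3})$;*

*(ii) without return, $\log_2W(\varepsilon)=\Theta(1/\varepsilon)$.*

*The lower bounds are attained by unconstrained problems in $\mathbb R$ and $\mathbb R^2$, respectively.*

*Proof.* Put $\xi_n=\max\{0,\,2\alpha_n(f^*-\ell_n)-\kappa\rho_n^2/2\}$. By (2.1),

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\tfrac\kappa2\rho_n^2+\xi_n\qquad(z\in S).\tag{3.1}$$

In a high group $\xi_n=0$. In a low group $f^*-\ell_n\le\delta_l$ and $\alpha_n=\rho_n/\Gamma$. The steps other than the last therefore contribute at most $2R\delta_l/\Gamma$ to $\sum\xi_n$. Maximizing over $\rho_n$ shows that the last contributes at most $2\delta_l^2/(\kappa\Gamma^2)$. Let $\delta^{(j)}=2^{-j}\delta_0$ be the successive values of $\delta$. Summing over all groups with $F_l\ge f^*$ and using Lemma 2.3, we get

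$$\sum\xi_n\le E:=4\sum_{j\ge0}\Big(\frac{2R\delta^{(j)}}\Gamma+\frac{2(\delta^{(j)})^2}{\kappa\Gamma^2}\Big)<\infty.\tag{3.2}$$

Lemma 2.4 applies with $A^2=D^2+E$ and gives both upper bounds.

For the lower bound in (i), take $s=2\varepsilon/D$, $f(x)=s\max\{x,0\}$ and $x_0=D$. Apply Lemma 2.6(a) with $m=0$.

For (ii), take the same $s$ and put

$$x_0=(D,0),\qquad g_0=(s,\sqrt{G^2-s^2}),\qquad \alpha_0=\lambda\delta_0/\Gamma^2,\qquad x_1=x_0-\alpha_0g_0.$$

With $d=\|x_1\|$ and $e=x_1/d$, define

$$f(x)=\max\{0,\ \langle g_0,x\rangle,\ s\langle e,x\rangle\}.\tag{3.3}$$

Then $f^*=f(0)=0$. At $x_0$ only the second piece is active and $f(x_0)=2\varepsilon$, so the first step leads to $x_1$. For small $\varepsilon$,

$$\langle g_0,x_1\rangle=2\varepsilon-\alpha_0G^2<0,\qquad d^2=D^2-4\alpha_0\varepsilon+\alpha_0^2G^2\ge D^2+\tfrac12\alpha_0^2G^2.$$

Thus the method enters a valley of slope $s$ at $x_1$, and $f(x_1)=2\varepsilon d/D\ge(2+c_0)\varepsilon$ for a constant $c_0>0$. Lemma 2.6(b) completes the proof. ∎

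In (3.3), one step moves the iterate slightly above the record on a very flat slope. While the method recovers, $\delta$ is halved of the order of $1/\varepsilon$ times, and it is never increased again.

**Corollary 3.2.** *Fix $M,N,L,D$ and the weights in (1.2). Consider Algorithm 3.4 of [16] with constant relaxation $\lambda$, on problems with differentiable convex $f_j$, $\|\nabla f_j\|\le L$ and $\operatorname{dist}(x_0,S)\le D$. The worst-case number of iterations until $f(x_n)\le f^*+\varepsilon$ is $2^{\Theta(1/\varepsilon)}$.*

*Proof.* After rescaling $R$, that algorithm is (1.2) with the stepsize of Algorithm 1.1, no return, and $\Gamma=\sqrt5ML$. The upper bound in Theorem 3.1(ii) used the update only through (2.2) with $z=x^*$, so it applies with $G=ML$.

For the lower bound, take all $C_i=\mathbb R^2$ and $f_2=\dots=f_M=0$. Construct (3.3) with $G=L$ and with $D/2$ in place of $D$. Let $f_1$ be its convolution with a symmetric nonnegative mollifier of small support. The function (3.3) is affine near each of $x_0,\dots,x_{T'-1}$, so these iterates and their values are unchanged. It also vanishes on a cone with nonempty interior. Hence $f_1$ has minimum zero, attained within $D/2$ of the origin when the support is small enough. ∎

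**Remark 3.3.** For $N\ge2$ the corollary concerns values only, because the algorithm need not approach $C$. Take $f(x)=x$ on $\mathbb R$, $C_1=[0,\infty)$, $C_2=\mathbb R$, $\beta_1=\beta_2=1/2$, $\Gamma^2=5$ and $x_0=0$. Then $x_1=-\lambda\delta_0/10$, and every level satisfies $\ell_n\le x_1$. By induction,

$$x_{n+1}=\tfrac12\big((1-\tfrac\lambda5)x_n+\tfrac\lambda5\ell_n\big)\le\lambda x_1/10<0\qquad\text{for all }n.$$

The function (3.3) depends on $\varepsilon$. Almost the same slowness occurs for a single function.

**Theorem 3.4.** *Use fixed scaling without return, and let $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There are a $G$-Lipschitz convex function on $\mathbb R^2$, a starting point within distance $D$ of a minimizer, and numbers $\varepsilon_i\to0$ such that $\log_2T(\varepsilon_i)\ge\omega(\varepsilon_i)/\varepsilon_i$ for all $i$.*

*Proof.* Take $\|x_0\|=D$. We construct $f$ as the supremum of $0$ and of $G$-Lipschitz affine pieces that are nonpositive at the origin. Two pieces are added at each stage. A stage begins with $x_0,\dots,x_n$ determined and with the following properties.

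- Each $x_k$, $k<n$, has a positive value, given by a designated piece whose gradient is used there.
- We have $\bar x:=x_n\ne0$. All pieces are negative at $\bar x$, except possibly one that vanishes there and whose gradient is a positive multiple of $\bar x$.

Initially $n=0$ and there are no pieces. At each stage we first choose $t>0$ small and then $\varepsilon>0$ much smaller.

Let $\nu\perp\bar x$ be a unit vector and put $g=2\varepsilon\bar x/\|\bar x\|^2+t\nu$. The first new piece is $\langle g,\cdot\rangle$. It makes $\bar x$ a record point with value $2\varepsilon$. Let $\delta$ be the value in force before this evaluation. Whether or not Step 2 or 3 is executed, $\lambda\delta/(2\Gamma^2)\le\alpha_n\le\lambda\delta/\Gamma^2$. Moreover,

$$x_{n+1}=\big(1-2\varepsilon\alpha_n/\|\bar x\|^2\big)\bar x-\alpha_nt\nu.$$

For small $\varepsilon$ we have $\langle g,x_{n+1}\rangle<0$, and $d=\|x_{n+1}\|$ exceeds $\|\bar x\|$ by at least a positive amount independent of $\varepsilon$.

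Put $e=x_{n+1}/d$ and $s=4\varepsilon/(d-\|\bar x\|)$. The second new piece is $s(\langle e,\cdot\rangle-\|\bar x\|)$. Designate it at $x_{n+1},x_{n+2},\dots$ for as long as it is positive. These iterates move along a ray towards the origin by steps of length $O(\varepsilon)$. The piece eventually becomes nonpositive. Otherwise the total time would be finite, so only finitely many oscillations would occur, and then $\alpha_n$ would be bounded away from zero, a contradiction. The first iterate at which the piece is nonpositive begins the next stage.

We check that the designations are consistent. All new iterates after $\bar x$ lie within $O(t)+O(\varepsilon)$ of $\bar x$, so the pieces negative at $\bar x$ are negative at them. The exceptional piece is negative at them because their component along $\bar x$ is less than $\|\bar x\|$. The piece $\langle g,\cdot\rangle$ is negative on their ray. Conversely, for small $t$ and $\varepsilon$ both new pieces lie below the values of $x_0,\dots,x_{n-1}$, and the second is nonpositive at $\bar x$. Thus the two properties are preserved.

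The method enters a valley at $x_{n+1}$ with value $4\varepsilon$ and record $2\varepsilon$. Lemma 2.6(b) gives $\log_2T(\varepsilon)\ge c_i/\varepsilon$, where $c_i>0$ depends on the stage $i$ and on $t$, but not on $\varepsilon$. Choose $\varepsilon=\varepsilon_i\le1/i$ so small that also $\omega(\varepsilon_i)\le c_i$. ∎

**Theorem 3.5.** *For Algorithm 1.1 with fixed scaling, the record points converge weakly to a solution. Without return, the whole sequence $\{x_n\}$ converges weakly to a solution and $f(x_n)\to f^*$.*

*Proof.* All iterates are feasible, so (3.2) covers all steps. By Theorem 3.1, $r_n\to f^*$. Each record point descends from the previous one, so (3.1) shows that their distances to any $z\in S$ converge. Weak lower semicontinuity of $f$ and Lemma 2.1 give the first claim.

Without return, (3.1) shows that $\|x_n-z\|$ converges and $\rho_n\to0$. Every group is finite and $F_l\ge f^*$, so there are infinitely many oscillations. Hence $\delta_l\to0$ and $\ell_n\to f^*$. It follows that $f(x_n)=\ell_n+\Gamma\rho_n/\lambda\to f^*$, and Lemma 2.1 applies again. ∎

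The same proof covers (1.2) when $N=1$ and $x_0\in C$.

### 3.2. Dynamic stepsize with normalized scaling

We begin with an obstruction that does not depend on the path test. Consider any method

$$x_{n+1}=P_C\Big(y_n-a_n\frac{g_n}{\|g_n\|^2}\Big),\qquad \psi_n\le a_n\le K+\lambda(f(y_n)-r_n),\tag{3.4}$$

where $y_n$ is $x_n$ or the record point and $g_n\in\partial f(y_n)$. Both $y_n$ and $a_n$ may be chosen by an arbitrary deterministic rule from all values and subgradients seen so far. The numbers $\psi_n>0$, $K>0$ and $\lambda\in(0,2)$ do not depend on the problem or on $\varepsilon$. This class contains the normalized Algorithm 1.1, and the normalized form of the other target rule in [16, (3.4)–(3.5)].

**Theorem 3.6.** *There is $c=c(G,D,K,\lambda)>0$ such that every method (3.4) has worst-case complexity*

$$W(\varepsilon)\ge\frac c\varepsilon\prod_{k<m}\Big(\frac{\psi_k}{6\varepsilon}\Big)^2$$

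*whenever $\varepsilon\le GD/5$ and $\psi_k\ge6\varepsilon$ for all $k<m$. In particular, $W(\varepsilon)$ grows faster than every power of $1/\varepsilon$, however quickly $\psi_n$ decreases.*

*Proof.* Take $C=\mathbb R_+^{m+1}\times\mathbb R$, with coordinate vectors $e_0,\dots,e_m$ in the first factor and last coordinate $v$. Choose $3\varepsilon\ge\Delta_0>\dots>\Delta_{m-1}>2\varepsilon$ and $d_0=D$. At $x_k=d_ke_k$, $k<m$, give the method the value $\Delta_k$ and the subgradient

$$g_k=\frac{\Delta_k}{d_k}(e_k-e_{k+1}).\tag{3.5}$$

Since $x_k$ is a record point, $y_k=x_k$. The step leads to $(d_k-d_{k+1})e_k+d_{k+1}e_{k+1}$, where

$$d_{k+1}=\frac{a_k}{2\Delta_k}d_k\ge\frac{\psi_k}{6\varepsilon}d_k\ge d_k.\tag{3.6}$$

Its projection is $x_{k+1}=d_{k+1}e_{k+1}$. Now put $e=x_m/d_m$, $s=2\varepsilon/d_m$, $w=\sqrt{G^2-s^2}$ and

$$f(x,v)=\max\Big\{0,\ \max_{k<m}\langle g_k,x\rangle,\ s\langle e,x\rangle+w|v|\Big\}.\tag{3.7}$$

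This function is $G$-Lipschitz and has minimum zero at the origin. It agrees with all answers given, since $\langle g_k,x_j\rangle\le0$ for $j\ne k$.

The method enters a valley at the record point $x_m$. There $p\le r_n$, as in Lemma 2.6(a), so $G^2\alpha_n=a_n\le K+\lambda b$. Lowering $p$ from $2\varepsilon$ to $\varepsilon$ takes time at least $\varepsilon/s^2$. By Lemma 2.5, $T\ge d_m^2/(4\bar\alpha\varepsilon)$, and (3.6) completes the proof. ∎

For Algorithm 1.1, the growth of distance in (3.6) is essentially the largest possible.

**Lemma 3.7.** *For Algorithm 1.1 with normalized scaling, with or without return, $\|x_n-x^*\|\le2^{\Lambda^2/2+O(\Lambda)}$ for all $n<T$.*

*Proof.* Consider the steps producing $x_1,\dots,x_{T-1}$. By (2.1), steps of high groups do not increase the distance to $x^*$. A return does not increase the largest distance reached so far.

A low group has $\delta_l>\varepsilon/2$. There are $J=\Lambda+O(1)$ such values of $\delta$, hence at most $4J$ low groups. In each, the steps other than the last move the iterate by at most $R$ in total. Suppose the last step starts at $y$, with subgradient $g$ and gap $\Delta=f(y)-f^*>\varepsilon$. Then $\|g\|\ge\Delta/\|y-x^*\|$ and $f(y)-\ell_n\le\Delta+\delta_l$. This step therefore multiplies the distance by at most

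$$\mu_l:=3+2\delta_l/\Delta\le8\delta_l/\varepsilon.$$

All distances are thus at most $(D+4JR)\prod\mu_l$, where the product is over the completed low groups.

Those ending by oscillation have distinct values of $\delta$. Their contribution to $\log_2\prod\mu_l$ is at most

$$\sum_{j<J}\log_2(8\cdot2^{-j}\delta_0/\varepsilon)=\Lambda^2/2+O(\Lambda).$$

Let $l_1<\dots<l_k$ be those ending by descent. For $i<k$, the point $y$ of group $l_i$ satisfies

$$f(y)>F_{l_i}-\delta_{l_i}/2\ge F_{l_{i+1}}\ge f^*+\delta_{l_{i+1}}/2.$$

Hence $\mu_{l_i}\le8\delta_{l_i}/\delta_{l_{i+1}}$. Together with $\mu_{l_k}\le8\delta_{l_k}/\varepsilon$, this gives $\prod_i\mu_{l_i}\le8^{4J}\delta_0/\varepsilon=2^{O(\Lambda)}$. ∎

Rapid growth also occurs without constraints, already in the plane.

**Lemma 3.8.** *Let $1\le m\le\infty$, and let $\Delta_k$, $k<m$, be positive and decreasing. Put $\delta_k=2^{-k}\delta_0$, $q_k=\lambda\delta_k/\Delta_k$ and $Q_k=\sum_{j\le k}2/q_j$. Assume $Q_k\le1/10$ for all $k<m$. Then there are $x_0\in\mathbb R^2$ with $\|x_0\|=D$ and $g_k,x_{k+1}\in\mathbb R^2$, $k<m$, such that*

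*(i) $x_{k+1}=x_k-\lambda\delta_kg_k/\|g_k\|^2$;*

*(ii) $\|x_{k+1}\|\ge(Q_k^{-1}-1)^{1/2}\|x_k\|\ge3\|x_k\|$;*

*(iii) $\langle g_k,x_j\rangle$ equals $\Delta_k$ for $j=k$, is at most $0$ for $j>k$, and is at most $\Delta_j/2$ for $j<k$.*

*Proof.* Put $\theta_0=\pi/2$. By continuity we can successively split $\theta_k=\theta_{k+1}+\eta_k$ into positive angles with $\tan\theta_{k+1}=(q_k-1)\tan\eta_k$. Then

$$\sin\theta_k=\frac{q_k}{q_k-1}\sin\theta_{k+1}\cos\eta_k,$$

so $\sin\theta_{k+1}\ge(1-1/q_k)\sin\theta_k$. It follows that $\sin\theta_{k+1}\ge1-Q_k/2$ and $\cos^2\theta_{k+1}\le Q_k$.

Define $\varphi_0=0$, $\varphi_{k+1}=\varphi_k+(-1)^k\theta_k$ and $u_k=(\cos\varphi_k,\sin\varphi_k)$. All these angles lie in $[0,\pi/2]$. Those with even index increase, those with odd index decrease, and every even one is smaller than every odd one. Also $|\varphi_{k+2}-\varphi_k|=\eta_k$. Put

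$$d_0=D,\qquad d_{k+1}=d_k\frac{\cos\eta_k}{\cos\theta_{k+1}},\qquad x_k=d_ku_k.$$

Since $\cos\eta_k\ge\sin\theta_{k+1}$, we have $d_{k+1}/d_k\ge\tan\theta_{k+1}$. This proves (ii).

Let $\nu_k$ be the unit vector orthogonal to $u_{k+2}$ with $\langle\nu_k,u_k\rangle=\sin\eta_k$. The points $x_k$ and $x_{k+1}$ have the same component along $u_{k+2}$. Hence $x_k-x_{k+1}=\rho_k\nu_k$, where

$$\rho_k=d_k\sin\eta_k+d_{k+1}\sin\theta_{k+1}=q_kd_k\sin\eta_k.$$

Put $g_k=\Delta_k\nu_k/(d_k\sin\eta_k)$. Then $\langle g_k,x_k\rangle=\Delta_k$ and $\rho_k\|g_k\|=\lambda\delta_k$, which proves (i). By (ii), $\rho_{k+1}\ge d_{k+2}-d_{k+1}\ge d_k+d_{k+1}\ge\rho_k$, so $\|g_{k+1}\|\le\|g_k\|/2$.

By the ordering of the angles, $\langle g_k,x_j\rangle\le0$ unless $j\le k$ and $k-j$ is even. Let $j<k$ with $k-j$ even, and let $i$ run over $j,j+2,\dots,k$. Then

$$\langle g_k,x_j\rangle=\|g_k\|d_j\sin\Big(\sum_i\eta_i\Big)\le\sum_i\frac{\|g_k\|}{\|g_i\|}\frac{d_j}{d_i}\Delta_i\le\Big(1+\frac{k-j}2\Big)2^{-(k-j)}\Delta_j\le\frac{\Delta_j}2 .\qquad∎$$

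**Theorem 3.9.** *For Algorithm 1.1 with normalized scaling,*

*(i) with return, $\log_2W(\varepsilon)=2\Lambda^2+O(\Lambda)$;*

*(ii) without return, $\log_2\log_2W(\varepsilon)=\Lambda^2+O(\Lambda)$.*

*The lower bounds are attained by polyhedral problems of dimension $O(\Lambda)$. For unconstrained polyhedral problems in $\mathbb R^3$, the two quantities are at least $\Lambda^2-O(\Lambda)$ and $\Lambda^2/2-O(\Lambda)$, respectively.*

*Proof.* The upper bounds follow from Lemmas 2.4 and 3.7.

For the lower bounds, put $\delta_k=2^{-k}\delta_0$, and let $m=\Lambda+O(1)$ be the number of $k\ge0$ with $\lambda\delta_k\ge120\varepsilon$. Choose $3\varepsilon\ge\Delta_0>\dots>\Delta_{m-1}>2\varepsilon$. We use one of two constructions, writing $d_k=\|x_k\|$.

- On the orthant, use (3.5) and (3.6) with $a_k=\lambda\delta_k$. Then $\log_2(d_{k+1}/d_k)=\Lambda-k+O(1)$, so $\log_2d_m=\Lambda^2/2+O(\Lambda)$.
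- In the plane, use Lemma 3.8. Here $Q_k\le12\varepsilon/(\lambda\delta_k)\le1/10$, so $\log_2d_m\ge\Lambda^2/4-O(\Lambda)$.

In both cases $d_{k+1}\ge3d_k$ and $\rho_k=\lambda\delta_k/\|g_k\|\ge2d_1/3$. Since $d_1\to\infty$ as $\varepsilon\to0$, we have $\rho_k>R$ and $\|g_k\|\le G$.

Add a free coordinate $v$ and define $f$ by (3.7), with $s=2\varepsilon/d_m$ in case (i) and $s=4\varepsilon/d_m$ in case (ii). For $k<m$ we have $s\langle e,x_k\rangle\le4\varepsilon/3$. Hence $f(x_k)=\Delta_k$, and the only active gradient at $x_k$ is $g_k$.

None of the first $m$ steps gives sufficient descent, because $\delta_k/2>\varepsilon$. Each causes an oscillation, because $\rho_k>R$. As $x_0,\dots,x_{m-1}$ are record points, induction shows that the algorithm produces exactly $x_0,\dots,x_m$. It enters a valley at $x_m$, where a new group begins.

In case (i), $x_m$ is a record point, and Lemma 2.6(a) gives $T\ge cd_m^4/\varepsilon^3$. In case (ii), $f(x_m)=4\varepsilon\ge r_m+\varepsilon$, and Lemma 2.6(b) gives $\log_2T\ge cd_m^2/\varepsilon$. The estimates for $d_m$ finish the proof. ∎

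In contrast with Theorem 3.5, the normalized method can move ever farther from all solutions.

**Theorem 3.10.** *There are a $G$-Lipschitz convex function on $\mathbb R^2$ with $S\ne\emptyset$ and a starting point for which the normalized Algorithm 1.1, with or without return, produces only record points and satisfies $\operatorname{dist}(x_n,S)\to\infty$.*

*Proof.* Apply Lemma 3.8 with $m=\infty$ and $\Delta_k=4^{-k}\Delta_0$, so that $q_k=2^kq_0$. For small $\Delta_0$ we have $Q_k\le1/10$, $\Delta_k<\delta_k/2$, $\rho_k>R$ and $\|g_k\|\le G$ for all $k$. Put $f(x)=\sup_k\max\{0,\langle g_k,x\rangle\}$. Then $0\in S$. As in the preceding proof, the algorithm produces the record points $x_k$. Since $\langle g_k,z\rangle\le0$ for $z\in S$,

$$\operatorname{dist}(x_k,S)\ge\frac{\Delta_k}{\|g_k\|}=\frac{\rho_k}{q_k}\ge\frac{2D}{q_0}\Big(\frac32\Big)^k.\qquad∎$$

### 3.3. Dynamic stepsize with slow reduction

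By Lemma 2.6(a), neither returning to the record point nor doubling $\delta$ after a descent brings the complexity below $\varepsilon^{-3}$. Reducing $\delta$ more slowly does.

**Proposition 3.11.** *In Algorithm 1.1 without return, let $\delta=\delta^{(j)}$ after the $j$th oscillation.*

*(i) With fixed scaling and $\delta^{(j)}=\delta_0/\big((j+1)\log_2^2(j+2)\big)$, we have $T(\varepsilon)=O(\varepsilon^{-2}\Lambda^2)$. This also holds for (1.2) in the setting of Corollary 3.2.*

*(ii) With either scaling, bounded $C$ and $\delta^{(j)}=\delta_0/(j+1)$, we have $T(\varepsilon)=O(\varepsilon^{-2})$. The constant also depends on $\operatorname{diam}C$.*

*Proof.* In (i) the series (3.2) still converges, and in (ii) the set $C$ is bounded. In both cases the distances in Lemma 2.4 are bounded by a constant $A$.

At most $2\delta_0/\varepsilon$ of the values $\delta^{(j)}$ exceed $\varepsilon/2$. Thus there are $O(1/\varepsilon)$ coarse groups and $O(\varepsilon^{-2})$ coarse steps. The proof of (2.3) remains valid and shows that $O(1/\varepsilon)$ oscillations occur before $T$. Hence $\delta_{\min}\ge c\varepsilon/\Lambda^2$ in (i) and $\delta_{\min}\ge c\varepsilon$ in (ii). Substitute these bounds in (2.3). ∎

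## 4. Conclusion

The four versions of the path-based stepsize all converge in value, but their worst-case complexities range from cubic to more than exponential. The version used for incremental projection algorithms has worst-case error of order $1/\log n$. Returning to the record point makes it cubic when the iterates are feasible, and reducing $\delta$ more slowly makes it nearly optimal. With normalized steps on unbounded sets, no rule of the form (3.4) is polynomial. For unconstrained problems, the leading constants in Theorem 3.9 are determined here only up to a factor of two.
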